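# Sharp Sublinear Thresholds for Deciding Representational Similarity in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representational transfer for matrix completion admits a source, or accepts a transferred subspace for the target, when the sum of squared sines of certain principal angles is below a threshold $\tau$. The existing rule first completes the matrix, so it needs more entries than rows. We find the minimax accuracy of this comparison, up to constants, for every sample size, matrix shape and non-integer threshold. The required sample size jumps by a polynomial factor whenever $\tau$ crosses an integer. For a $p\times p$ matrix of fixed rank $r\ge2$ and known noise variance, it is $p^{3/4}$ for $0<\tau<1$ and $p^{1-1/(4\lceil\tau\rceil-2)}$ for $1<\tau<r$. If the noise law may vary between entries, it is $p^{1-1/(4\lceil\tau\rceil)}$. Hence the similarity can be estimated when almost every row is unobserved, with an exponent determined by the rank. We also find the optimal separation condition for selecting informative sources given a pilot representation.

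## 1. Introduction

Transfer learning borrows from related datasets, and must therefore distinguish them from unrelated ones. In noisy matrix completion, relatedness has been described by nuclear norm distances (Liu et al., 2025), shifts of latent features (Jalan et al., 2025) and angles between singular subspaces (He et al., 2024). The last notion, representational similarity, is attractive because a target can be completed from very few entries once its subspaces have been learned elsewhere. We ask how many entries are needed to check that the similarity holds.

Consider one study, either a source or the target, with an unknown rank $r$ matrix $\Theta\in\mathbb R^{p\times q}$. We observe i.i.d. triples $(a_i,b_i,y_i)$, where $(a_i,b_i)$ is uniform on $[p]\times[q]$ and

$$
y_i=\Theta_{a_ib_i}+(pq)^{-1/2}\xi_i,\qquad i\in[n].\tag{1}
$$

### 1.1 Similarity thresholds

Let $U$ be a given $p\times p_0$ matrix with orthonormal columns, such as a representation learned from other studies. Write the compact singular value decomposition as $\Theta=U_\Theta\Lambda V_\Theta^\top$, and put $P_\Theta=U_\Theta U_\Theta^\top$ and $P_U=UU^\top$. He et al. (2024) measure dissimilarity by

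$$
d=d(\Theta,U)=r-\operatorname{tr}(P_\Theta P_U)=\|(I-P_U)U_\Theta\|_F^2\in[0,r].
$$

Their non-oracle algorithm compares an estimate of $d$ with a threshold twice: to select sources, and to decide whether the target should use the learned representation. Both thresholds may lie anywhere in $[0,r]$. Row spaces are handled by transposition.

Suppose that informative sources have $d\le h^2$ and total sample size $N_U$, while the others have $d\ge d_\tau$ and sample sizes $n_k$. Corollary 2 of that paper requires

$$
d_\tau\gg h+(rp\log p/N_U)^{1/2}+\max_k(rp\log p/n_k)^{1/2}.\tag{2}
$$

The check on the target has an analogous requirement. Neither guarantee covers a study with $n\ll p$, although such targets gain the most from transfer.

### 1.2 Similarity without completion

When $n\ll p$, most rows are never sampled and $U_\Theta$ cannot be estimated. Existing inference for principal angles works where the singular subspaces are estimable (Xia, 2021; Agterberg, 2026). Yang and Ma (2026) study completion from few entries with an inexact subspace, and bound the completion error in terms of the inexactness.

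The closest precedent for our approach is Kong and Valiant (2018). They estimate the unexplained variance in regression from fewer observations than covariates, by combining unbiased moment estimators with polynomial approximation. Their optimal sample size exponent tends to one as the desired error tends to zero. Khetan and Oh (2019) use related subgraph statistics to estimate the spectrum of a partially observed matrix.

We borrow the use of unbiased moments. The matrix

$$
M_i=U^\top(\Theta\Theta^\top)^iU
$$

can be estimated from paths of $2i$ observed entries, and for $p\asymp q$ such paths appear once $n\gg p^{1-1/(2i)}$. Because $\Theta$ has low rank, finitely many moments determine $d$ exactly. The task is to find how many are needed, and to show that no statistic based on fewer entries can replace them.

### 1.3 Contributions and notations

First, we determine the minimax separation for testing $d\le\tau$, both for known noise variance and for entry-dependent noise. Its dependence on the dimensions is governed by $\lceil\tau\rceil$. Second, we obtain the minimax rate for estimating $d$. Third, under the noise assumption of He et al. (2024), we show that the optimal replacement for the last term of (2) is $p^{1/2}n^{-1}(1+q/n)$ for a single source. To our knowledge, these rates have not been obtained before.

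We write $\lambda_i(A)$ for the $i$th largest singular value, $\|A\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. A fair sign is uniform on $\{-1,1\}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,p_0,\tau$ and the constant $\kappa$ below. No relation between $p$ and $q$ is assumed.

## 2. Moment Matching Procedure

The procedure estimates a few moments and reports the dissimilarity of a matrix that matches them. That matrix need not be close to $\Theta$. We use the following signal class.

**Assumption 1.** The rank $r$ is known, $2\le r\le p_0$, and

$$
\kappa^{-1}\le\lambda_r(\Theta)\le\lambda_1(\Theta)\le\kappa,\qquad \|\Theta\|_\infty\le\kappa(pq)^{-1/2}.
$$

The singular value bounds are those of He et al. (2024). The entrywise bound replaces their assumption that an accurate preliminary completion exists.

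**Algorithm 1.** The inputs are the data, $U$ and an integer $j\ge2$.

1. *Unbiased matrices.* Take disjoint folds $D_1,\dots,D_{2j}$ of size $m=\lfloor n/(2j)\rfloor$, and set $Y_k=(pq/m)\sum_{i\in D_k}y_ie_{a_i}e_{b_i}^\top$.
2. *Moments.* For $i\le j$, compute $\hat M_i=U^\top Y_1Y_2^\top\cdots Y_{2i-1}Y_{2i}^\top U$. If the noise variance $\sigma^2$ is known, also compute $\hat T=(pq/n)\sum_iy_i^2-\sigma^2$.
3. *Matching.* Among rank $r$ matrices with singular values in $[\kappa^{-1},\kappa]$, let $\hat\Theta$ minimize
$$
Q(\Theta')=\max_{i\le j}\|\hat M_i-M_i(\Theta')\|_F+\big|\hat T-\|\Theta'\|_F^2\big|.
$$
Omit the last term if $\sigma^2$ is unknown. Return $\hat d=d(\hat\Theta,U)$.

The first two steps take $O(n+p+q)$ operations. Both $Q(\Theta')$ and $d(\Theta',U)$ depend only on $(\Lambda',U_{\Theta'}^\top U)$, so the last step is a search in fixed dimension.

## 3. Minimax Theory

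**Assumption 2.** Given $(a_i,b_i)$, the noise $\xi_i$ has mean zero and sub-Gaussian norm at most $\kappa$.

We distinguish three nested classes.

- $\mathcal N_{\rm het}$ imposes only Assumption 2, so the noise law may depend on the entry.
- $\mathcal N_{\rm ind}$ also requires $\xi_i$ to be independent of $(a_i,b_i)$, as in He et al. (2024).
- $\mathcal N_{\rm var}$ further requires a known variance, normalized to one.

Let $\rho^*(\tau,\mathcal N)$ be the infimum of those $\rho>0$ such that, for every $U$, some test of

$$
H_0:d\le\tau\qquad\text{against}\qquad H_1:d\ge\tau+\rho
$$

has worst-case error probabilities summing to at most $1/4$. The worst cases are taken over Assumption 1 and $\mathcal N$. Trivially $\rho^*\le r$. For $j\ge2$, define

$$
\gamma=\frac{pq}{n^2},\qquad
\varepsilon_j^2=\frac1n+\frac{p+q}{n^2}+\frac{\gamma^j}{p}+\frac{\gamma^{j-1}}{q}.
$$

**Theorem 1 (Similarity thresholds).** *Fix a non-integer $\tau\in(0,r)$ and let $\ell=\lceil\tau\rceil$. For $\kappa\ge\kappa_0(r,p_0,\tau)$, all $p,q\ge C$ and all $n\ge1$,*

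$$
\rho^*(\tau,\mathcal N_{\rm var})\asymp1\wedge\varepsilon_{\max(2,\,2\ell-1)},
\qquad
\rho^*(\tau,\mathcal N_{\rm het})\asymp1\wedge\varepsilon_{2\ell}.
$$

*The upper bounds are attained by thresholding Algorithm 1 with the indicated $j$.*

We have $\varepsilon_j\to0$ if and only if

$$
n\gg(pq)^{1/2}\max\{p^{-1/(2j)},\,q^{-1/(2j-2)}\}.
$$

For $p\asymp q$, the rate simplifies to $\varepsilon_j^2\asymp n^{-1}+p^{2j-1}/n^{2j}$, giving these critical sample sizes.

| Threshold | Known variance | Entry-dependent noise |
|---|---|---|
| $0<\tau<1$ | $p^{3/4}$ | $p^{3/4}$ |
| $1<\tau<2$ | $p^{5/6}$ | $p^{7/8}$ |
| $2<\tau<3$ | $p^{9/10}$ | $p^{11/12}$ |
| $\ell-1<\tau<\ell$, $\ell\ge2$ | $p^{1-1/(4\ell-2)}$ | $p^{1-1/(4\ell)}$ |

The class $\mathcal N_{\rm ind}$ lies between the two columns, so its rate is also determined when $\tau<1$. The jumps occur because a null matrix can have $\ell-1$ directions orthogonal to $U$, but no more. Our examples arrange these directions in a chain, and each extra link adds four entries to the shortest informative path.

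**Corollary 1 (Estimating the similarity).** *For $\kappa\ge\kappa_0(r,p_0)$, $p,q\ge C$ and $n\ge1$,*

$$
\sup_U\inf_{\hat d}\sup_{\Theta,\,\mathcal N}\mathbb E|\hat d-d|\asymp
\begin{cases}
1\wedge\varepsilon_{2r-1},&\mathcal N=\mathcal N_{\rm var},\\
1\wedge\varepsilon_{2r},&\mathcal N=\mathcal N_{\rm het}.
\end{cases}
$$

At $n\asymp p\asymp q$, where the guarantee (2) is still vacuous, the error is already of order $p^{-1/2}$. Below the critical size, even noiseless data cannot separate two extreme configurations.

**Proposition 1 (A noiseless example).** *Fix $\alpha>0$, let $p\asymp q\to\infty$, and suppose $n=o\{p^{1-1/(4r-2)}\}$. There are a unit vector $u$ and two distributions on matrices satisfying Assumption 1, with $\kappa$ depending on $\alpha$, as follows. Under the first, $P_\Theta u=u$. Under the second, $\|P_\Theta u\|^2\le r\alpha^2$ with probability tending to one. The total variation distance between the laws of $n$ noiseless observations tends to zero.*

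## 4. Non-Oracle Source Selection

We now turn to the setting of (2), in which informative sources have small dissimilarity. Define

$$
\psi(n)=\frac{p^{1/2}}n\Big(1+\frac qn\Big).
$$

Using four folds, compute $\hat S=\langle(I-P_U)Y_1Y_2^\top U,\;Y_3Y_4^\top U\rangle$. Accept the source if

$$
\lambda_r(\hat M_1)\ge\frac1{2\kappa^2}\qquad\text{and}\qquad\hat S\le\frac{d_\tau}{8\kappa^4}.\tag{3}
$$

**Theorem 2 (Optimal separation).**

*(i) If $1\ge d_\tau\ge C\{h^2+\psi(n)\}$, rule (3) tests $d\le h^2$ against $d\ge d_\tau$ with worst-case errors summing to at most $1/4$ over $\mathcal N_{\rm het}$.*

*(ii) For $\kappa\ge\kappa_0(r,p_0)$, $p,q\ge C$ and $n\ge1$, we have $\rho^*(0,\mathcal N_{\rm ind})\gtrsim1\wedge\psi(n)$.*

Since disjoint hypotheses require $d_\tau>h^2$, both terms in (i) are necessary.

**Corollary 2 (Exact selection).** *Consider $K$ sources satisfying Assumptions 1 and 2, each with $d(\Theta_k,U)\le h^2$ or $d(\Theta_k,U)\ge d_\tau$. Let $\hat U$ be independent of their data, with $\|P_{\hat U}-P_U\|_F\le h_0$. If $0<\alpha\le1/2$ and*

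$$
1\ge d_\tau\ge C\Big[h^2+h_0^2+\max_k\psi\{n_k/\log(K/\alpha)\}\Big],
$$

*then a majority vote version of (3) classifies all sources correctly with probability at least $1-\alpha$.*

The pilot can be learned from a few large sources. For $p\asymp q$ and a constant gap, each remaining source then needs only $O(p^{3/4}\log(K/\alpha))$ entries to be screened. Condition (2) instead concerns a local optimum computed from all the data, and needs $n_k\gg p\log p$.

## 5. Discussion

The jumps in Theorem 1 are a cost of discarding singular values. With known variance, the weighted dissimilarity $\|(I-P_U)\Theta\|_F^2$ is estimated by $\hat T-\operatorname{tr}\hat M_1$ with error $O(n^{-1/2}+q^{1/2}/n)$ at any fixed rank. Our lower bounds concern the similarity itself, and do not preclude comparing two completions on held-out entries.

For independent noise of unknown law and $\tau>1$, we only place the rate between the two rates of Theorem 1. For Gaussian noise of unknown variance, the known-variance sample size suffices for any fixed gap. Indeed,

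$$
2t^{-2}\log\mathbb E\cosh\{t(pq)^{1/2}y_i\}\in[\sigma^2,\sigma^2+2\kappa/t],
$$

so $\sigma^2$ can be estimated to any fixed accuracy from $O(1)$ observations, and Lemma 3 below applies. We have not determined the exact rates at positive integer thresholds or for growing rank.

## Supplementary Material

### S1. Accuracy of the moments

Put $E_k=Y_k-\Theta$. These matrices are independent and centred. Since $\mathbb E(y_i^2\mid a_i,b_i)\le C/(pq)$, every fixed matrix $G$ satisfies

$$
\mathbb E\langle E_k,G\rangle^2\le\frac{(pq)^2}{m}\mathbb E(y_1^2G_{a_1b_1}^2)\le\frac Cn\|G\|_F^2.\tag{S1}
$$

**Lemma 1.** *If $n\ge2j$ and $\varepsilon_j\le1$, then $\mathbb E\|\hat M_i-M_i\|_F^2\lesssim\varepsilon_j^2$ for $i\le j$.*

*Proof.* By (S1), $\mathbb E\|E_kv\|^2\le Cp\|v\|^2/n$ and $\mathbb E\|E_k^\top u\|^2\le Cq\|u\|^2/n$. Let $R$ be a product of $t$ consecutive factors of $E_1E_2^\top\cdots E_{2j}^\top$, and let $u,v$ be unit vectors. Conditioning successively bounds $\mathbb E(u^\top Rv)^2$ by $(C/n)^t$ times the product of the $t-1$ inner dimensions. Up to constants, this bound is one of

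$$
\gamma^k/p\quad(1\le k\le j),\qquad
\gamma^k/q\quad(1\le k\le j-1),\qquad
\gamma^k/n\quad(0\le k\le j-1).
$$

The first two are maximized at an endpoint of their range, and so are at most $\varepsilon_j^2$. The third is $1/n$ for $k=0$, and otherwise is the geometric mean of $\gamma^{k+1}/p$ and $\gamma^k/q$.

Now expand $\hat M_i-M_i$ using $Y_k=\Theta+E_k$, and replace each $\Theta$ by its singular value decomposition. Every entry is a sum of boundedly many terms. Each term is a bounded coefficient times a nonempty product of independent factors $u^\top Rv$. Its second moment is therefore $O(\varepsilon_j^2)$. $\square$

Under $\mathcal N_{\rm var}$, the statistic $\hat T$ is unbiased for $T=\|\Theta\|_F^2$, with variance $O(1/n)$. In either version of the algorithm,

$$
\mathbb EQ(\Theta)\lesssim\varepsilon_j.\tag{S2}
$$

### S2. From moments to angles

The first part of the next lemma is a stable form of the exactness of Gauss quadrature (Golub and Meurant, 2010). The second shows that the trace can replace the highest moment. Neither needs an eigenvalue gap.

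**Lemma 2.** *Let $A,A'$ be symmetric $s\times s$ matrices with spectra in $[\kappa^{-2},\kappa^2]$, where $1\le s\le r$. Let $\|b\|,\|b'\|\le C$, and put $\delta_i=|b^\top A^ib-b'^\top A'^ib'|$. Then*

$$
\delta_{-1}\lesssim\max_{0\le i\le2s-1}\delta_i,
\qquad
\delta_{2s-1}\lesssim\max_{0\le i\le2s-2}\delta_i+|\operatorname{tr}A-\operatorname{tr}A'|.
$$

*Proof.* Let $\chi,\chi'$ be the monic characteristic polynomials. Let $\nu,\nu'$ be the spectral measures, so that $\int f\,d\nu=b^\top f(A)b$.

The function $\chi(x)\chi'(x)/x$ vanishes on both supports. It equals $\det(A)\det(A')/x$ plus a polynomial of degree $2s-1$ with bounded coefficients. The determinants are bounded below, so integration against $\nu-\nu'$ proves the first claim.

For the second, choose a monic polynomial $g$ of degree $s-1$, with roots in $[\kappa^{-2},\kappa^2]$, that is $\nu'$-orthogonal to all polynomials of smaller degree. If $\nu'$ has $s$ atoms, take its orthogonal polynomial, whose roots lie in the convex hull of the support. Otherwise take $g$ vanishing on the support.

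We have $\chi=0$ on the support of $\nu$ and $\chi'=0$ on that of $\nu'$. Thus

$$
\int g\chi\,d(\nu'-\nu)=\int g(\chi-\chi')\,d\nu'
=(\operatorname{tr}A'-\operatorname{tr}A)\int g(x)x^{s-1}\,d\nu'(x).
$$

The last integral is bounded, and $g\chi$ is monic of degree $2s-1$ with bounded coefficients. The claim follows. $\square$

To replace the rank by $\lceil\tau\rceil$, we remove the directions visible from $U$, using the deflation familiar from conjugate gradient methods (Nicolaides, 1987).

**Lemma 3.** *Let $\Theta,\Theta'$ have rank $r$ and singular values in $[\kappa^{-1},\kappa]$. Use primes for quantities computed from $\Theta'$, and put $\Delta_k=\max_{i\le k}\|M_i-M_i'\|_F$. Let $\ell\in[r]$. Suppose that either $\ell=r$, or $\min(d,d')\le\bar\tau$ for a fixed $\bar\tau<\ell$. Then*

$$
|d-d'|\lesssim\Delta_{2\ell},\qquad\text{and, if }\ell\ge2,\qquad
|d-d'|\lesssim\Delta_{2\ell-1}+|T-T'|.
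$$

*Proof.* Set $A=\Lambda^2$ and $B=\Lambda U_\Theta^\top U$. Then

$$
M_i=B^\top A^{i-1}B,\qquad T=\operatorname{tr}A,\qquad r-d=\operatorname{tr}(B^\top A^{-1}B).
$$

If $\ell=r$, apply Lemma 2 with $s=r$ to each column of $B$.

Otherwise put $s=\ell-1$, and assume by symmetry that $d'\le\bar\tau$. Let $c_1\ge\dots\ge c_r$ be the squared singular values of $U_{\Theta'}^\top U$. Since $\sum_i(1-c_i)=d'$, we have $c_{r-s}\ge1-\bar\tau/\ell$. If $O$ contains the leading $r-s$ right singular vectors, then

$$
O^\top M_2'O\succeq\kappa^{-4}(1-\bar\tau/\ell)I.
$$

We may assume that $\Delta_2$ is at most half this constant, since otherwise both claims follow from $|d-d'|\le r$. Then $J=O(O^\top M_2O)^{-1}O^\top$ and its primed version, formed with the same $O$, are bounded and differ by at most $C\Delta_2$. Define

$$
\tilde A=A-ABJB^\top A,\qquad
\tilde B=\tilde AA^{-1}B=B-ABJM_1.
$$

Here $\tilde A=A^{1/2}\Pi A^{1/2}$, where $\Pi$ is an orthogonal projection of rank $s$. Hence $\tilde A$ has exactly $s$ nonzero eigenvalues, all in $[\kappa^{-2},\kappa^2]$. Its range contains the columns of $\tilde B$. With $+$ denoting the pseudoinverse, direct multiplication gives

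$$
r-d=\operatorname{tr}(M_1JM_1)+\operatorname{tr}(\tilde B^\top\tilde A^+\tilde B),
\qquad
\operatorname{tr}\tilde A=T-\operatorname{tr}(JM_3).\tag{S3}
$$

The term $\operatorname{tr}(M_1JM_1)$ differs from its primed version by at most $C\Delta_2$. This finishes the case $s=0$.

For $s\ge1$, expand $\tilde B^\top\tilde A^i\tilde B$. Each term is a product of blocks $B^\top A^kB$, with $k\le i+2$, separated by copies of $J$. It therefore differs from its primed version by at most $C\Delta_{i+3}$.

Apply Lemma 2 on the ranges of $\tilde A$ and $\tilde A'$, column by column. Moments up to $i=2s-1$ require $\Delta_{2\ell}$. Moments up to $i=2s-2$, together with the trace in (S3), require only $\Delta_{2\ell-1}+|T-T'|$. $\square$

*Proof of the upper bounds in Theorem 1 and Corollary 1.* We may assume that $\varepsilon_j$ is below a small constant. Since $Q(\hat\Theta)\le Q(\Theta)$, the matched quantities of $\hat\Theta$ and $\Theta$ differ by at most $2Q(\Theta)$. Lemma 3 with $\ell=r$ and (S2) give the estimation bounds.

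For testing, take $\rho=C_1\varepsilon_j\le\ell-\tau$ and reject when $\hat d>\tau+\rho/2$. Either kind of error implies

$$
\min(d,\hat d)\le(\tau+\ell)/2\qquad\text{and}\qquad|\hat d-d|\ge\rho/2.
$$

Lemma 3 then gives $Q(\Theta)\ge c\rho$. By (S2) and Markov's inequality, this has probability at most $1/8$ when $C_1$ is large. $\square$

### S3. Lower bounds in Theorem 1

We use Le Cam's method. Suppose that two priors give probability at least $0.9$ to $H_0$ and $H_1$, respectively, and that their mixture laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the worst-case errors of any test sum to at least $0.3$.

**Common structure.** Form $p_0+r+1$ row groups of size $p'=\lfloor p/(p_0+r+1)\rfloor$. Call the rows in the first $p_0$ groups *anchored*, and the others *free*. Let $U$ consist of the normalized indicators of the anchored groups.

We take $\Theta=(pq)^{-1/2}FZ^\top$, where $F$ and $Z$ have rows $f_a,z_b\in\mathbb R^r$. The vector $f_a$ is constant on each anchored group, and all unspecified rows are zero. Let $H=F^\top F/p'$, and let $H_{\rm a}$ be the contribution of the anchored rows to $H$. Since $P_UF$ is the restriction of $F$ to those rows,

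$$
d=r-\operatorname{tr}(H^{-1}H_{\rm a})\tag{S4}
$$

whenever $F$ and $Z$ have full rank. The noise is standard normal unless stated otherwise.

**Three sign designs.** Form $r$ column groups of size $\lfloor q/r\rfloor$, and put $z_b=t_be_k$ on group $k$. Each free row is $\zeta_a$ times the vector listed for its group. All $t_b$ and $\zeta_a$ are independent fair signs. The variables $\omega$ are further independent signs with mean $\theta$. One free group is called special.

| Design | Anchored groups | Ordinary free groups | Special group | $j$ |
|---|---|---|---|---|
| A: $\mathcal N_{\rm var}$, $\ell\ge2$ | $e_1,e_{\ell+1},\dots,e_r$ | $\lambda e_1$; $e_k-e_{k+1}$, $k\le\ell-2$ | $e_{\ell-1}-\omega_ae_\ell$ | $2\ell-1$ |
| B: $\mathcal N_{\rm het}$ | $e_1,e_{\ell+1},\dots,e_r$ | $\lambda e_1$; $e_k-e_{k+1}$, $k\le\ell-1$ | $\theta e_\ell$ | $2\ell$ |
| C: $\mathcal N_{\rm var}$, $\ell=1$ | $e_1+e_2,\ 2(e_1-e_2),\ e_3,\dots,e_r$ | none | $\lambda(e_1-\omega_ae_2)$ | $2$ |

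In design B, an observation $i$ in a special row and column group $\ell$ has the additional centred noise $(\omega_i-\theta)\zeta_at_b$. Its rescaled response $(pq)^{1/2}y_i$ is thus $\omega_i\zeta_at_b$ plus standard normal noise.

Let $x$ be the average of the $\omega_a$ in designs A and C, and let $x=\theta$ in design B. In each design, $H$ is a continuous, positive definite function of $x\in[-1,1]$. Also $Z^\top Z=\lfloor q/r\rfloor I$. Both assumptions therefore hold for large $\kappa$.

Write $d=\phi(x)$. In designs A and B, (S4) gives $d=\ell-(H^{-1})_{11}$. Using $1/(H^{-1})_{11}=\min\{v^\top Hv:v_1=1\}$ and minimizing along the chain, we obtain

$$
\phi(x)=\ell-\Big(1+\lambda^2+\frac{g}{1+Lg}\Big)^{-1},
\qquad
(g,L)=\begin{cases}(1-x^2,\ \ell-2)&\text{in A},\\(x^2,\ \ell-1)&\text{in B}.\end{cases}\tag{S5}
$$

Since $1/(\ell-\tau)>1$, we can choose $\theta_0\in(0,1)$ making $g$ small enough, and then choose $\lambda$, so that

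$$
\phi(\theta_0)=\tau,\qquad\phi'(\theta_0)\ne0.\tag{S6}
$$

In design C, diagonalizing in the basis $(e_1\pm e_2)/\sqrt2$ gives

$$
\phi(x)=\frac{\lambda^2(1-x)}{2+\lambda^2(1-x)}+\frac{\lambda^2(1+x)}{8+\lambda^2(1+x)}.
$$

As $\lambda^2$ ranges over $(0,4)$, the value $\phi(0)$ ranges over $(0,1)$ and $\phi'(0)<0$. Thus (S6) holds with $\theta_0=0$.

**Which observations are informative.** Regard observations as edges of a bipartite multigraph on rows and columns. Set $\zeta_a=1$ for anchored rows. Apart from Gaussian noise, the rescaled response on an edge $e=(a,b)$ is $c_e\zeta_at_b$ or $c_e\omega_e\zeta_at_b$, with deterministic $c_e$. Call edges of the second kind *special*.

Delete all edges with $c_e=0$. Call a special edge *idle* if its removal splits its component into two parts, at least one of which has no anchored row. Let $W$ count the special edges that are not idle.

The next argument uses switching in signed graphs (Zaslavsky, 1982). Related connectivity bounds appear in spin synchronization (Abbe and Boix-Adserà, 2020).

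**Lemma 4.** *Given the sampled locations and arbitrary signs $\omega_e$ on the special edges, the law of the responses does not depend on the signs of idle edges. Moreover, $\mathbb EW\le n^2/p$, and for $\gamma\ge2$,*

$$
\mathbb EW\lesssim\gamma^{-1}+\min(p\gamma^{-j},\,q\gamma^{1-j}).\tag{S7}
$$

*Proof.* For an idle edge, reverse every $\zeta_a$ and $t_b$ in a part without anchored rows. This preserves their joint law and reverses the product $\zeta_at_b$ on that edge only. The first claim follows.

A special edge that is the only observation in its row is idle. Hence $\mathbb EW\le n^2/p$.

A non-idle special edge lies on a cycle, or on a simple path joining two anchored rows. The expected number of cycles of length $2i$, including repeated entries when $i=1$, is at most $\gamma^{-i}/(2i)$. Cycles thus contribute at most $\sum_{i\ge1}\gamma^{-i}\le2/\gamma$ edges in expectation.

Every special edge has an endpoint at distance at least $j$ from all anchored rows. Indeed, in designs A and B, a column in group $k\le\ell$ is at distance at least $2k-1$. The special edges of A meet column group $\ell$, and the special rows of B are adjacent only to that group. The special rows of C are at distance at least two.

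The path therefore has $2i$ edges for some $i\ge j$. The special edge is neither its first nor its last edge, so it also lies on a column-to-column path with $2i-2$ edges. The expected numbers of these two kinds of path are at most

$$
p^{i+1}q^i\Big(\frac n{pq}\Big)^{2i}=p\gamma^{-i},
\qquad
p^{i-1}q^i\Big(\frac n{pq}\Big)^{2i-2}=q\gamma^{1-i}.
$$

Multiplying either bound by $2i$ and summing over $i\ge j$ proves (S7). $\square$

Compare the priors with $\theta=\theta_0\pm2\delta$, where $\delta=c(1+\mathbb EW)^{-1/2}$. Given the locations, the response law depends on at most $W$ of the independent signs $\omega$. Since $|\theta_0|<1$, data processing bounds the divergence by $C\delta^2\mathbb EW\le1/2$.

If $p'\delta^2\ge10$, Chebyshev's inequality gives $|x-\theta|\le\delta$ with probability at least $0.9$. By (S6), one prior then has $d\le\tau$ and the other has $d\ge\tau+c\delta$. Consequently, for a small constant $c_1$,

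$$
(\rho^*)^2\gtrsim(1+\mathbb EW)^{-1}\qquad\text{whenever }1+\mathbb EW\le c_1p.\tag{S8}
$$

**A rotation design.** Let the $z_b$ be independent and uniform on the unit sphere. Use anchored groups $e_1,\dots,e_r$ and deterministic free groups

$$
\lambda e_1,\quad\lambda(e_1\cos\theta+e_2\sin\theta),\quad\lambda e_3,\dots,\lambda e_r.
$$

Assumption 1 holds with probability at least $0.9$ for large $q$, because $Z^\top Z/q\to I/r$ in probability. With $w(t)=\lambda^2t/(1+\lambda^2t)$, formula (S4) gives

$$
d=w(1+\cos\theta)+w(1-\cos\theta)+(r-2)w(1).
$$

Choose $\lambda$ so that $d=\tau$ at $\theta=\pi/3$. The derivative there is positive, since $w'$ is strictly decreasing.

Compare $\theta=\pi/3$ with $\theta=\pi/3+\delta$, and reveal $z_b$ for every column observed at least twice. Responses in the other columns are independent. Their laws depend only on $\|f_a\|$, which does not change. Each remaining observation contributes at most $C\delta^2$ to the divergence, and the expected number of these is at most $\min(n,n^2/q)$. In all three noise classes, we obtain

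$$
(\rho^*)^2\gtrsim1\wedge(n^{-1}+q/n^2).\tag{S9}
$$

**Completion of the proof.** It remains to account for the other terms of $\varepsilon_j^2$.

If $n\le c_2p$ with $c_2$ small, (S8) and $\mathbb EW\le n^2/p$ give $(\rho^*)^2\gtrsim1\wedge(p/n^2)$. Otherwise $p/n^2\lesssim1/n$, and (S9) gives the same conclusion.

If $\gamma\ge C_2$ with $C_2$ large, (S7) verifies the condition of (S8) and yields

$$
(\rho^*)^2\gtrsim1\wedge(\gamma^j/p+\gamma^{j-1}/q).
$$

If $\gamma<C_2$, these terms are at most a constant times $\gamma/p+\gamma/q=(p+q)/n^2$, which is already covered. This proves Theorem 1.

An estimator with worst-case risk $R$ gives, by Markov's inequality, a test at $\tau=r-1/2$ with separation $16R$. This proves the lower bounds in Corollary 1. $\square$

*Proof of Proposition 1.* Use design A without noise, with $\ell=r$, $\lambda=0$, and the anchored vector $e_1$ replaced by $\alpha e_1$. Let $u$ be the normalized indicator of that group. The calculation behind (S5) gives

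$$
\|P_\Theta u\|^2=\frac{\alpha^2}{\alpha^2+g/\{1+(r-2)g\}},\qquad g=1-x^2.
$$

At $\theta=1$, this equals one. At $\theta=0$, we have $g\to1$ in probability, so it is at most $r\alpha^2$ with probability tending to one. Lemma 4 does not use the Gaussian noise, and bounds the total variation distance by $\Pr(W\ge1)\lesssim\gamma^{-1}+p\gamma^{-(2r-1)}\to0$. $\square$

### S4. Proofs for source selection

*Proof of Theorem 2(i).* Put $\beta=n^{-1}+qn^{-2}$, so that $\psi=p^{1/2}\beta$. By (S1) and the expansion in Lemma 1, every column of $Y_1Y_2^\top U$ has covariance at most $C\beta I$. In particular, $\mathbb E\|\hat M_1-M_1\|_F^2\lesssim\psi$.

The statistic $\hat S$ is unbiased for $S=\|(I-P_U)\Theta\Theta^\top U\|_F^2$. Independence of its two factors gives

$$
\operatorname{var}(\hat S)\lesssim\beta S+p\beta^2\le\psi S+\psi^2.\tag{S10}
$$

With $B$ as in Lemma 3, we have $\Theta\Theta^\top U=U_\Theta\Lambda B$ and $M_1=B^\top B$. Hence

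$$
\kappa^{-2}\lambda_r(M_1)\,d\le S\le\kappa^4d,\qquad\lambda_r(M_1)\ge\kappa^{-2}(1-d).
$$

When the constant in the theorem is large, $\|\hat M_1-M_1\|_F\le1/(4\kappa^2)$ with probability at least $15/16$. On this event, a null matrix passes the first check in (3), and it has $S\le d_\tau/(16\kappa^4)$. An alternative matrix can pass that check on this event only if $\lambda_r(M_1)\ge1/(4\kappa^2)$, which forces $S\ge d_\tau/(4\kappa^4)$. In both cases, (S10) and Chebyshev's inequality bound the error of the second check by $1/16$. $\square$

*Proof of Theorem 2(ii).* We let a random low-rank term imitate noise, a device also used by Carpentier et al. (2018). Here it must do so without increasing the rank.

Partition all rows into $r$ groups whose sizes differ by at most one, and let the span of $U$ contain their indicators. Let the $z_b$ be independent and uniform on $\{-1,1\}^r$. For $\eta\le1/2$ and a row $a$ in group $k$, set

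$$
\begin{aligned}
H_0:&\quad f_a=e_k,&\xi_i&\sim\mathrm N(0,1)+\eta\epsilon_i,\\
H_1:&\quad f_a=e_k+\eta\zeta_ae_{k+1},&\xi_i&\sim\mathrm N(0,1).
\end{aligned}
$$

Indices are taken modulo $r$, and all $\epsilon_i,\zeta_a$ are independent fair signs. Both noise laws belong to $\mathcal N_{\rm ind}$.

Under $H_1$, write $F=F_0+\eta F_1$. We have $\lambda_r(F_0)^2\ge\lfloor p/r\rfloor$, $\lambda_1(F_1)^2\le\lceil p/r\rceil$ and $Z^\top Z/q\to I$ in probability. Thus $\Theta=(pq)^{-1/2}FZ^\top$ satisfies Assumption 1 with probability tending to one under both priors.

Under $H_0$, $d=0$. Under $H_1$, we have $\|F_1\|_F^2=p$ and $\mathbb E\|P_UF_1\|_F^2=p_0$. With probability tending to one,

$$
d\ge\frac{\|(I-P_U)F\|_F^2}{\lambda_1(F)^2}\ge\frac{\eta^2(p-\|P_UF_1\|_F^2)}{2p}\ge\frac{\eta^2}4.
$$

Reveal $z_b$ for columns observed at least twice. A response in any other column has the same law under both hypotheses, and is independent of the other data given the locations.

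Let $m_a$ count the observations in row $a$ and revealed columns. From each such rescaled response, subtract $z_{b,k}$ and multiply by $z_{b,k+1}$. Under $H_1$, the resulting variables $X_1,\dots,X_{m_a}$ equal $\eta\zeta_a$ plus independent standard normals. Under $H_0$, they are independent with the same marginals. Rows are conditionally independent, and the divergence for row $a$ is $\sum_iI(X_i;X_{<i})$, where $I$ denotes mutual information under $H_1$.

Write $\mu(X)=\mathbb E(\zeta_a\mid X)$. For a collection $X$ of $t$ such responses, Pinsker's inequality gives $\mathbb E\mu(X)^2\le2I(\zeta_a;X)\le t\eta^2$. The joint density of $(X_i,X_{<i})$ relative to the product of its marginals is $1+\mu(X_i)\mu(X_{<i})$. Bounding the divergence by the chi-squared divergence gives $I(X_i;X_{<i})\le(i-1)\eta^4$. The total divergence is therefore at most

$$
\frac{\eta^4}2\sum_a\mathbb E\{m_a(m_a-1)\}
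\le\frac{\eta^4n^2}{2p}\min\Big(1,\frac1q+\frac{n^2}{q^2}\Big)
\lesssim\eta^4(1+\psi^{-2}).
$$

The middle step counts ordered pairs in one row. Their columns are both revealed only if they coincide or each receives another observation. The last step follows by treating $n^2\ge q$ and $n^2<q$ separately. Taking $\eta^2=c(1\wedge\psi)$ finishes the proof. $\square$

*Proof of Corollary 2.* The triangle inequality gives $|d(\Theta_k,\hat U)^{1/2}-d(\Theta_k,U)^{1/2}|\le h_0$. Split each source into $\lceil8\log(K/\alpha)\rceil$ equal batches, discarding any remainder. Apply Theorem 2(i) to each batch, with $(U,h,d_\tau)$ replaced by $(\hat U,h+h_0,d_\tau/4)$. By Hoeffding's inequality, each majority vote errs with probability at most $\alpha/K$. A union bound finishes the proof. $\square$
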